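# CHARACTERIZING THE PROJECTION MEDIAN AMONG WEIGHTED AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection median of $n$ points in $\mathbb{R}^d$ is a weighted average in which the weight of each point depends only on the angles at that point, and yet the weights always sum to one. We ask which other weighted averages have this property, and we find all those with continuous weights, for every $d\ge 2$ and $n\ge 2$. If the weights ignore the labels of the points, they are a fixed linear combination of the probabilities of the $n$ ranks in a uniformly random projection. If they may use the labels, they are the Owen–Shapley value of a unique constant-sum game. Among the label-independent averages, the projection median is the only one with maximum breakdown point. We also give a version that assumes no regularity of the weights. Suppose that an estimator is stable, equivariant under isometries and consistent across dimensions, and that on simplices its barycentric coordinate at each vertex depends only on the angles at that vertex. If it returns the median of points on a line, then it is the projection median.

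## 1 Introduction

The univariate median has many inequivalent extensions to $\mathbb{R}^d$, and these are usually compared by listing their properties. Durocher and Kirkpatrick [4] defined the projection median in the plane by integrating the medians of all one-dimensional projections, and showed that it is a stable approximation of the Weber point. Basu et al. [3] extended their analysis to $\mathbb{R}^d$, and Ramsay et al. [12] studied its robustness and asymptotics. These results do not say whether any natural list of properties forces the definition.

For the closely related Steiner centre such a list is known. Schneider [13] proved that it is the only continuous point-valued map on convex bodies that is Minkowski additive and equivariant under rigid motions. Knoerr [8] proved the same for measurable maps on polytopes. Minkowski addition is an operation on convex hulls, however, and a median depends on the points inside the hull.

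Our starting point is the theorem of Durocher, Leblanc and Skala [5] that the projection median is a weighted average. The weight of a point $p$ is the probability that $p$ is the median of a random projection. This weight is unchanged when any other point slides along its ray from $p$, so each point can compute its own weight from the angles it sees. No point knows any distance, and no normalization takes place, but the $n$ answers sum to one. For three points this is the angle sum of a triangle. The same phenomenon occurs for the other projected order statistics of [5]. This paper asks whether there are any further examples.

The same weights occur in spatial voting. For odd $n$ they form the Owen–Shapley power index of the majority game [10, 14], and the weighted average is called the center of power in [10]. Peters and Zarzuelo [11] axiomatized this index in the plane, and Albizuri and Goikoetxea treated three dimensions [1] and non-uniform directions [2]. Their positional invariance axioms are close in spirit to dependence on angles. Those characterizations range over a class of games, and they use transfer and dummy axioms to pass from one game to another. We consider a single weighting, in any dimension, with no game given in advance. Our contributions are as follows.

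**Classifying Weights That Depend on Angles.** For $d,n\ge2$, every continuous weighting that depends only on angles, sums to one and ignores labels is a linear combination of the rank weights of [5] (Theorem 1). These weightings form a family with $\lceil n/2\rceil-1$ parameters in every dimension. When labels are allowed, we obtain exactly the Owen–Shapley values of constant-sum games (Theorem 3).

**Classifying Stable Estimators.** When $d\ge n-1$, or when the estimator is consistent across dimensions, continuity of the weights can be replaced by stability and equivariance of the estimator. Dependence on angles is then needed only for simplices (Theorem 2).

**Characterizing the Projection Median.** Among the estimators of Theorems 1 and 2, the projection median is singled out by its breakdown point, and also by its behaviour on a line. The Steiner centre and the centre of mass are singled out by one property each (Corollary 10).

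The proofs collapse two or three points to obtain functional equations, and then solve these equations. One step averages a signed subdivision of a spherical simplex over the position of its apex. We take this idea from the proof of the spherical Hadwiger theorem by Wang and Wu [16]. It also appears in work of Lotz [9], and Knoerr [7] gave a different proof of that theorem. We prove the form that we need. The only result used without proof is identity (1) below.

## 2 Expressing Weights in Terms of Angles

Let $d,n\ge2$ and $N=\{1,\dots,n\}$. A *configuration* is a tuple $P=(p_1,\dots,p_n)$ of distinct points of $\mathbb{R}^d$. A *weighting* assigns to each configuration real numbers $w_1(P),\dots,w_n(P)$ with sum 1. Negative weights are allowed. A weighting is

- *angular* if each $w_i(P)$ is determined by the angles $\angle p_jp_ip_l$, for $j,l\ne i$;
- *continuous* if each $w_i$ is continuous on the set of configurations;
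- *symmetric* if permuting the points permutes the weights in the same way.

The *view* of $p_i$ is the tuple of unit vectors $u_{ij}=(p_j-p_i)/\|p_j-p_i\|$, for $j\neq i$. Two views have the same angles exactly when an orthogonal map carries one to the other. An angular weighting therefore has the form $w_i(P)=F_i((u_{ij})_{j\ne i})$, where $F_i$ is invariant under orthogonal maps. Every tuple $(v_j)_{j\ne i}$ of unit vectors is a view: take $p_i=0$ and $p_j=jv_j$. The same choice shows that $F_i$ is continuous when the weighting is.

### 2.1 Rank Weights

Throughout, $U$ is uniformly distributed on $S^{d-1}$. Let
$$A_i=\{j\ne i \mid \langle u_{ij},U\rangle<0\}$$
be the set of points that precede $p_i$ in the projection onto $U$. The *rank weights* are $w_i^{(r)}(P)=\mathbf{Pr}(|A_i|=r-1)$, for $1\le r\le n$. Each $w^{(r)}$ is a symmetric angular weighting, and it is continuous by dominated convergence. Replacing $U$ by $-U$ shows that $w^{(r)}=w^{(n+1-r)}$.

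Let $m_r(P,U)$ be the $r$th smallest of the numbers $\langle p_i,U\rangle$. Durocher et al. [5, Corollary 3] proved that
$$\mathcal{M}^{(r)}(P):=d\,\mathbf{E}[\,m_r(P,U)\,U\,]=\sum_{i}w_i^{(r)}(P)\,p_i. \tag{1}$$
The expectation is defined for all multisets, and it moves by at most $d\delta$ when each point moves by at most $\delta$. The projection median is $\mathcal{M}_{\mathrm P}=\mathcal{M}^{(\lceil n/2\rceil)}$. The Steiner centre is $\mathcal{M}^{(1)}$, and for it (1) is due to Shephard [15].

A *profile* is a vector $\alpha\in\mathbb{R}^n$ with $\sum_r\alpha_r=1$ and $\alpha_r=\alpha_{n+1-r}$ for all $r$. We write
$$w^\alpha=\sum_r\alpha_rw^{(r)},\qquad \mathcal{M}_\alpha=\sum_r\alpha_r\mathcal{M}^{(r)}.$$

**Theorem 1.** *Let $d,n\ge2$. The symmetric continuous angular weightings are exactly the weightings $w^\alpha$, where $\alpha$ is a profile. The profile is unique, and the weights are always non-negative if and only if $\alpha\ge0$.*

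The case $n=3$ is elementary. The weight of a vertex with angle $\theta$ is $f(\theta)$ for some continuous $f$. Both $f(x)+f(y)$ and $f(x+y)+f(0)$ equal $1-f(\pi-x-y)$, so $f$ is affine. For larger $n$ the unknown is a function of $n-1$ unit vectors, evaluated at $n$ interdependent views.

### 2.2 Stable Estimators

An *estimator* $\mathcal{M}$ assigns a point of $\mathbb{R}^d$ to each multiset of $n$ points of $\mathbb{R}^d$. It is *stable* if, for some $\kappa$, moving each point by at most $\delta$ always moves $\mathcal{M}$ by at most $\kappa\delta$. An estimator defined for every $d$ is *consistent across dimensions* if it commutes with isometric embeddings $\mathbb{R}^d\to\mathbb{R}^{d'}$. Each $\mathcal{M}_\alpha$ is stable and equivariant under similarities. It is also consistent, because the projection of $U$ onto a subspace has a uniformly distributed direction.

If $\mathcal{M}$ is equivariant under isometries, then $\mathcal{M}(P)$ is fixed by the reflection in the affine hull of $P$, and so lies in that hull. When $P$ is a *simplex*, meaning that its $n$ points are affinely independent, $\mathcal{M}(P)$ thus has unique barycentric coordinates.

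**Theorem 2.** *Let $n\ge2$ and $d\ge\max\{2,n-1\}$. Let $\mathcal{M}$ be a stable estimator for $n$ points in $\mathbb{R}^d$ that is equivariant under isometries. Suppose that, for simplices $P$, the barycentric coordinate of $\mathcal{M}(P)$ at each vertex is determined by the angles at that vertex. Then there is a profile $\alpha$ such that $\mathcal{M}=\mathcal{M}_\alpha$ on all multisets. If $\mathcal{M}$ is also defined in every dimension and is consistent across dimensions, then $\mathcal{M}=\mathcal{M}_\alpha$ in every dimension.*

### 2.3 Labelled Points

A *constant-sum game* is a function $g:2^N\to\mathbb{R}$ with $g(\emptyset)=0$ and $g(A)+g(N\setminus A)=1$ for all $A$. Its *Owen–Shapley value* is
$$w_i^g(P)=\mathbf{E}[\,g(A_i\cup\{i\})-g(A_i)\,].$$
For almost every $U$, these increments telescope to $g(N)=1$. Hence $w^g$ is a continuous angular weighting.

**Theorem 3.** *Let $d,n\ge2$. The map $g\mapsto w^g$ is a bijection from constant-sum games to continuous angular weightings. The weights are always non-negative if and only if $g$ is monotone. Two continuous angular weightings that agree on collinear configurations agree everywhere.*

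In particular, consider a monotone voting rule in which exactly one of $A$ and $N\setminus A$ wins, for each $A$. Its Owen–Shapley index is the only continuous angular weighting that gives all the weight to the pivotal voter whenever the voters are collinear.

The following examples will generate all others. For unit vectors $v_1,\dots,v_k$, put
$$\sigma_k(v_1,\dots,v_k)=\mathbf{E}\prod_{j=1}^k\operatorname{sgn}\langle v_j,U\rangle ,$$
with $\sigma_0=1$. This function is continuous, symmetric, and odd in each variable. It vanishes when $k$ is odd.

For a set $S$ of odd size, let $g_S(A)$ be 1 if $|A\cap S|$ is odd, and 0 otherwise. This is a constant-sum game. Its increment at $i\notin A$ is $(-1)^{|A\cap S|}$ if $i\in S$, and 0 if $i\notin S$. As a function of the view, its Owen–Shapley value is therefore
$$\sigma^S_i=\begin{cases}\sigma_{|S|-1}\big((v_j)_{j\in S\setminus\{i\}}\big)& i\in S,\\ 0& i\notin S.\end{cases} \tag{2}$$

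## 3 Classifying Angular Weightings

We prove the three theorems together by working in either of two settings.

- **(I)** Here $d\ge2$, and every tuple of unit vectors is *admissible*.
- **(II)** Here $d\ge\max\{2,n-1\}$, and a tuple of unit vectors is *admissible* if it is linearly independent.

All functions below have at most $n-1$ arguments, and identities are asserted only when the tuples in them are admissible. A function on admissible tuples is *regular* if it is bounded, continuous, and invariant under orthogonal maps.

If $V$ is admissible and has at most $n-2$ entries, then $(x,V)$ is admissible for almost every $x\in S^{d-1}$. We can therefore average a regular function over any one argument, and the result is regular by dominated convergence. A function is *centred* if each of these averages vanishes identically.

### 3.1 Collapsing Two or Three Points

A *triad* is a triple $(a,b,c)$ of unit vectors in which $a\ne\pm c$ and $b$ is a combination of $a$ and $c$ with positive coefficients. The triads are exactly the triples $(u_{ij},u_{il},u_{jl})$ of non-degenerate triangles $p_ip_jp_l$. If $(a,b,c)$ is a triad, then so is $(c,b,a)$. Any two vectors of a triad span the same plane.

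Let $\emptyset\ne J\subseteq N$. A *system on $J$* is a family $(F_i)_{i\in J}$, where $F_i$ is a regular function with one argument slot for each element of $J\setminus\{i\}$, that satisfies two conditions. In both, $V$ denotes fixed vectors in the slots that are not displayed.

**(P)** For distinct $i,j\in J$, the sum
$$F_i(a,V)+F_j(-a,V)$$
does not depend on $a$. The displayed slots are $j$ for $F_i$ and $i$ for $F_j$.

**(T)** For distinct $i,j,l\in J$, the sum
$$F_i(a,b,V)+F_j(-a,c,V)+F_l(-b,-c,V)$$
does not depend on the triad $(a,b,c)$. The displayed slots are $(j,l)$, $(i,l)$ and $(i,j)$, respectively.

The systems on $J$ form a vector space.

**Lemma 4.** *(a) A continuous angular weighting of points indexed by $J$ is a system in setting (I). (b) The barycentric coordinates of an estimator as in Theorem 2 form a system on $N$ in setting (II).*

*Proof.* Regularity in (a) follows from compactness. In (b), $F_i(v)$ is a barycentric coordinate of $\mathcal{M}$ for the simplex whose vertices are $0$ and the $v_j$. It is continuous because $\mathcal{M}$ is, and invariant by hypothesis.

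To bound it, take a simplex $P$ and let $L$ be the affine hull of the vertices other than $p_i$. Let $P'$ be obtained by moving $p_i$ to its nearest point in $L$. Then $\mathcal{M}(P')\in L$, so
$$|w_i(P)|\operatorname{dist}(p_i,L)=\operatorname{dist}(\mathcal{M}(P),L)\le\kappa\operatorname{dist}(p_i,L).$$
Thus $|F_i|\le\kappa$.

For (P), let $T=\{i,j\}$. For (T), let $T=\{i,j,l\}$. Choose points $(q_m)_{m\in T}$, with $q_i=0$, that realize the direction $a$ or the triad $(a,b,c)$. Write $V=(v_m)_{m\notin T}$, and define $P_\epsilon$ by
$$p_m=\epsilon q_m\quad(m\in T),\qquad p_m=mv_m\quad(m\notin T).$$
For small $\epsilon>0$ this is a configuration, and in (b) it is a simplex.

As $\epsilon\to0$, the views of the points in $T$ tend to the admissible tuples displayed in (P) or (T). The displayed sum therefore equals
$$1-\lim_{\epsilon\to0}\sum_{m\notin T}w_m(P_\epsilon).$$
It suffices to show that, for each $m\notin T$, the limit of $w_m(P_\epsilon)$ depends only on $V$.

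In (a), the view of $p_m$ has a limit that depends only on $V$, and $F_m$ is continuous. In (b), the weights are bounded, so
$$\sum_{m\notin T}w_m(P_\epsilon)\,mv_m=\mathcal{M}(P_\epsilon)+O(\epsilon)\longrightarrow\mathcal{M}(P_0).$$
The multiset $P_0$ depends only on $V$. The vectors $v_m$ are linearly independent, so the limit determines each coefficient. $\square$

By (a), each $\sigma^S$ with $S\subseteq J$ and $|S|$ odd is a system on $J$ in setting (I). By restriction, it is also a system in setting (II).

### 3.2 Subdividing Views

A regular function $H$ of $k\ge2$ variables is *additive* if, in every ordered pair of slots and for every triad,
$$H(a,c,V)=H(a,b,V)+H(b,c,V). \tag{3}$$
We write $v[i\leftarrow x]$ for the tuple $v$ with $x$ substituted in slot $i$.

**Lemma 5.** *Let $H$ be additive and let $v$ be admissible. Suppose that $(v_i)_{i\in I}$ is linearly independent and that $x=\sum_{i\in I}\lambda_iv_i$ is a unit vector with all $\lambda_i>0$. Then*
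$$H(v)=\sum_{i\in I}H(v[i\leftarrow x]).$$

*Proof.* We use induction on $|I|$. The case $|I|=1$ is trivial, and the case $|I|=2$ is (3).

Suppose that $I=\{1,\dots,m\}$ with $m\ge3$, and let $y$ be the unit vector in the direction of $\lambda_1v_1+\lambda_2v_2$. Then $(v_1,y,v_2)$ is a triad, so
$$H(v)=H(v[1\leftarrow y])+H(v[2\leftarrow y]).$$
The vector $x$ is a positive combination of $y,v_3,\dots,v_m$. For $s=1,2$, the inductive hypothesis gives
$$H(v[s\leftarrow y])=H(v[s\leftarrow x])+\sum_{i=3}^mH(v[s\leftarrow y,\ i\leftarrow x]).$$
Add these two identities. For each $i\ge3$, the two terms with index $i$ sum to $H(v[i\leftarrow x])$ by (3). All tuples used have the same span as $v$, so they are admissible. $\square$

The next lemma is the averaging step mentioned in Section 1.

**Lemma 6.** *Let $H$ be an additive, centred function of $k\ge2$ variables. If $H$ is even in every variable, or odd in every variable, then $H=0$.*

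*Proof.* We first treat linearly dependent tuples, which are admissible only in setting (I). Letting $b\to a$ in (3) shows that $H$ vanishes whenever two arguments are equal.

A dependent tuple $v$ has an entry $v_j=\sum_{i\in I}\lambda_iv_i$, where $j\notin I$, the family $(v_i)_{i\in I}$ is independent, and all $\lambda_i\ne0$. Negating arguments changes at most the sign of $H$, so we may assume that all $\lambda_i>0$. Apply Lemma 5 with $x=v_j$. Every term has two equal arguments, so $H(v)=0$. If $k>d$, this completes the proof.

Now let $k\le d$, and let $v$ be independent with span $L$. Put $\chi(t)=1$ in the even case and $\chi(t)=\operatorname{sgn}t$ in the odd case. Let $x=\sum_i\lambda_iv_i$ be a unit vector of $L$ with all $\lambda_i\ne0$. Apply Lemma 5 to the tuple $(\operatorname{sgn}(\lambda_i)v_i)_i$, and then restore the signs. This gives
$$H(v)=\sum_{i=1}^k\chi(\lambda_i)\,H(v[i\leftarrow x]).$$
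Averaging over $x$ in the unit sphere of $L$ yields $H=\sum_ih_i$ on independent tuples, where
$$h_i(v)=\mathbf{E}_x\big[\chi(\lambda_i)\,H(v[i\leftarrow x])\big].$$
Each $h_i$ is bounded and measurable.

We claim that $h_i(v)$ does not depend on $v_i$. Let $L_i$ be the span of the other entries, and let $e$ be the unit vector along the component of $v_i$ orthogonal to $L_i$. Then $L=L_i\oplus\mathbb{R}e$ and $\operatorname{sgn}\lambda_i=\operatorname{sgn}\langle x,e\rangle$. Thus $h_i(v)$ depends on $v_i$ only through $e$. Any two choices of $e$ are related by an orthogonal map that fixes $L_i$ pointwise, and $H$ is invariant under this map. The claim follows.

Independent tuples have full measure in $(S^{d-1})^k$. Integrating first over $v_i$, and using that $H$ is centred, we obtain $\int Hh_i=0$. Hence $\int H^2=\sum_i\int Hh_i=0$, and $H=0$ by continuity. $\square$

For a triad $t=(a,b,c)$, write
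$$\Delta_tG(V)=G(a,b,V)-G(a,c,V)+G(b,c,V).$$

**Lemma 7.** *Let $G$ be a regular function of $k\ge0$ variables that is symmetric and odd in each variable. If $k\ge2$, suppose that $\Delta_tG(V)$ does not depend on $t$. Then $G$ is a constant multiple of $\sigma_k$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial. If $k=1$, then $G$ is constant by invariance and hence zero by oddness.

Let $k\ge2$, and put $C(V)=\Delta_tG(V)$. Every admissible $(k-2)$-tuple $V$ is admissible together with some triad, and the same triad serves for all nearby tuples. It follows that $C$ is regular, symmetric, and odd in each variable.

Suppose that $k\ge4$, and let $t$ and $t'$ be triads that are each admissible with a $(k-4)$-tuple $W$. Choose a triad $s$ such that the tuples formed from two vectors of $s$, two vectors of $t$ or of $t'$, and $W$ are admissible. In setting (II) a generic $s$ works, because $k\le d$.

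Apply $\Delta_s$ to the first two slots of $G$ and $\Delta_t$ to the next two. These operations commute. Since $G$ is symmetric, the two orders give $\Delta_tC(W)=\Delta_sC(W)$. Likewise $\Delta_{t'}C(W)=\Delta_sC(W)$. Thus, for every $k\geq 2$, the function $C$ satisfies the hypotheses of the lemma, and by induction $C=\gamma\sigma_{k-2}$ for some constant $\gamma$.

For a triad $(a,b,c)$, let $s_a,s_b,s_c$ be the signs of its inner products with $U$. They are almost surely non-zero. If $s_a=s_c$, then $s_b$ has the same value. If $s_a=-s_c$, then $s_as_b+s_bs_c=0$. In both cases
$$s_as_b-s_as_c+s_bs_c=1,$$
so $\Delta_t\sigma_k=\sigma_{k-2}$. Therefore $G-\gamma\sigma_k$ is additive. It is odd in each variable, and hence centred, so it vanishes by Lemma 6. $\square$

### 3.3 Solving the Collapse Relations

**Lemma 8.** *In either setting, every system on $J$ is a linear combination of the systems $\sigma^S$, where $S\subseteq J$ and $|S|$ is odd.*

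*Proof.* Let $\mathcal{L}$ be the span of these systems. We use induction on $|J|$. If $J=\{i\}$, then $F_i$ is a constant and $\sigma^{\{i\}}_i=1$. Assume that $|J|\ge2$.

*Step 1: Reduction to centred functions.* We use averaging operators as in Hoeffding's decomposition [6]. For $j\in J$, define a family $\Pi_jF$ as follows. Its $j$th member is 0. For $i\ne j$, its $i$th member is the average of $F_i$ over slot $j$, regarded as a function that ignores that slot. The operators $\Pi_j$ are linear and idempotent, and they commute.

Average (P) and (T), for indices other than $j$, over the entry of $V$ in slot $j$. This shows that $((\Pi_jF)_i)_{i\ne j}$ is a system on $J\setminus\{j\}$. By induction, $\Pi_jF\in\mathcal{L}$ for every system $F$. Consequently,
$$F^0=\prod_{j\in J}(\mathrm{Id}-\Pi_j)F$$
is a system, $F-F^0\in\mathcal{L}$, and $\Pi_jF^0=0$ for all $j$. Replacing $F$ by $F^0$, we may assume that every $F_i$ is centred.

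Averaging (P) over $a$ now shows that its constant value is zero. That is, for all distinct $i,j\in J$,
$$F_j(a,V)=-F_i(-a,V). \tag{4}$$

Fix an element of $J$, say 1, and put $\Phi=F_1$ and $k=|J|-1$. It suffices to prove that $\Phi=\gamma\sigma_k$ for some $\gamma$. Indeed, (4) then gives $F_j=\gamma\sigma_k$ for every $j$. So $F=\gamma\sigma^J$ if $|J|$ is odd, and $F=0$ if $|J|$ is even. If $k=1$, then $\Phi$ is constant and centred, so $\Phi=0$. Assume that $k\ge2$.

*Step 2: Symmetries of $\Phi$.* Take any distinct $j,l\in J\setminus\{1\}$. We display slots $(j,l)$ of $\Phi$, slots $(1,l)$ of $F_j$, and slots $(1,j)$ of $F_l$. The remaining arguments $V$ are suppressed. Applied to the three pairs of indices, (4) gives
$$F_j(x,y)=-\Phi(-x,y),\qquad F_l(x,y)=-\Phi(y,-x),\qquad F_j(x,y)=-F_l(x,-y). \tag{5}$$
Eliminating $F_j$ and $F_l$, and setting $x=-a$ and $y=b$, we get
$$\Phi(a,b)=-\Phi(-b,a). \tag{6}$$

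Applying (6) twice gives $\Phi(a,b)=\Phi(-a,-b)$. Since $j$ and $l$ were arbitrary, negating any single argument of $\Phi$ produces the same function $\widetilde\Phi$. By (6), $\widetilde\Phi(a,b)=-\Phi(b,a)$. Define
$$G=\tfrac12(\Phi-\widetilde\Phi),\qquad H=\tfrac12(\Phi+\widetilde\Phi).$$
Both functions are regular and centred. The function $G$ is odd in each variable, and $H$ is even in each variable. In every ordered pair of slots,
$$G(a,b)=\tfrac12\big(\Phi(a,b)+\Phi(b,a)\big),\qquad H(a,b)=\tfrac12\big(\Phi(a,b)-\Phi(b,a)\big).$$
In particular, $G$ is symmetric.

*Step 3: The triangle relation.* By (5) and (6),
$$F_j(-a,c)=-\Phi(a,c),\qquad F_l(-b,-c)=-\Phi(-c,b)=\Phi(b,c).$$
Condition (T) for $(1,j,l)$ therefore says that, for some $C(V)$ and every triad,
$$\Phi(a,b)-\Phi(a,c)+\Phi(b,c)=C(V).$$
The reversed triad $(c,b,a)$ gives
$$\Phi(b,a)-\Phi(c,a)+\Phi(c,b)=C(V).$$
The difference of these equations shows that $H$ is additive, so $H=0$ by Lemma 6. Their sum shows that $\Delta_tG$ does not depend on $t$, so $G=\gamma\sigma_k$ by Lemma 7. Hence $\Phi=G+H=\gamma\sigma_k$. $\square$

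### 3.4 Proofs of the Theorems

*Proof of Theorem 3.* By Lemmas 4(a) and 8, a continuous angular weighting has the form $\sum_S\beta_S\sigma^S$, where $S$ ranges over the subsets of $N$ of odd size. Summing the weights gives $\sum_S\beta_S=1$. Thus $g=\sum_S\beta_Sg_S$ is a constant-sum game, and by (2) the weighting is $w^g$.

Now take a collinear configuration in which $A$ indexes the points on one side of $p_i$ and $B$ indexes those on the other side. The set $A_i$ equals $A$ or $B$, each with probability $1/2$. The constant-sum condition gives
$$g(B\cup\{i\})-g(B)=g(A\cup\{i\})-g(A),$$
and therefore
$$w_i^g(P)=g(A\cup\{i\})-g(A). \tag{7}$$
Every pair $(i,A)$ with $i\notin A$ arises in this way. So the weights of collinear configurations determine $g$, and non-negative weights force $g$ to be monotone. Conversely, a monotone $g$ gives non-negative weights by the definition of $w^g$. $\square$

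*Proof of Theorem 1.* Each $w^\alpha$ is symmetric, continuous and angular. Conversely, by Theorem 3 any such weighting is $w^g$ for some $g$. By symmetry, the weight in (7) depends only on $|A|$. Call it $\alpha_{|A|+1}$.

These numbers are the weights of $n$ collinear points, read from either end, so $\alpha$ is a profile. Moreover,
$$w_i^g=\mathbf{E}[\alpha_{|A_i|+1}]=w_i^\alpha.$$
For any profile $\alpha$, the weighting $w^\alpha$ gives weight $\alpha_r$ to the $r$th point of a collinear configuration. This proves uniqueness, and it shows that non-negative weights require $\alpha\ge0$. The converse is immediate. $\square$

*Proof of Theorem 2.* By Lemmas 4(b) and 8, the barycentric coordinates of $\mathcal{M}$ equal $\sum_S\beta_S\sigma^S$ on simplices. As above, $\sum_S\beta_S=1$, so they agree on simplices with a continuous angular weighting $w^g$.

Since $\mathcal{M}$ is defined on multisets, $w^g$ is symmetric on simplices. Simplices are dense in $(\mathbb{R}^d)^n$ because $d\ge n-1$, so $w^g$ is symmetric on all configurations. Theorem 1 gives $w^g=w^\alpha$ for some profile $\alpha$. By (1), the continuous maps $\mathcal{M}$ and $\mathcal{M}_\alpha$ agree on simplices, and hence on all multisets.

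Finally, any $n$ points, in any dimension, lie in a flat of dimension at most $n-1\le d$. If $\mathcal{M}$ is consistent across dimensions, the equality therefore holds in every dimension. $\square$

## 4 Characterizing the Projection Median

### 4.1 Properties That Determine the Profile

If $P$ consists of the points $x_1e,\dots,x_ne$, where $e$ is a unit vector and $x_1\le\dots\le x_n$, then
$$\mathcal{M}_\alpha(P)=\Big(\sum_r\alpha_rx_r\Big)e. \tag{8}$$
This holds for distinct points by (1), and for multisets by continuity.

The *breakdown point* of an estimator at $P$ is the smallest fraction of the points whose displacement can move the estimate arbitrarily far.

**Lemma 9.** *At every multiset, the breakdown point of $\mathcal{M}_\alpha$ is $t/n$, where $t=\min\{r\mid\alpha_r\ne0\}$.*

*Proof.* Suppose that fewer than $t$ points move. For $t\le r\le n+1-t$, the value $m_r$ stays between the smallest and largest projections of the unmoved points. These are the only ranks at which $\alpha_r$ can be non-zero, so $\mathcal{M}_\alpha$ stays bounded by (1).

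Now move $t$ points to $Re$, where $e$ is a unit vector, and call the result $P_R$. By scale equivariance, continuity and (8),
$$\mathcal{M}_\alpha(P_R)/R=\mathcal{M}_\alpha(P_R/R)\longrightarrow(\alpha_{n-t+1}+\dots+\alpha_n)e=\alpha_te\ne0$$
as $R\to\infty$. $\square$

**Corollary 10.** *Let $d,n\ge2$. Let $\mathcal{M}$ be the weighted average given by a symmetric continuous angular weighting, extended to multisets by continuity, or an estimator as in Theorem 2.*

*(a) $\mathcal{M}$ has breakdown point at most $\lceil n/2\rceil/n$, with equality if and only if it is the projection median.*

*(b) $\mathcal{M}$ returns the median of every collinear set if and only if it is the projection median. For even $n$, the median means the midpoint of the two middle points.*

*(c) $\mathcal{M}$ depends only on the convex hull of the points if and only if it is the Steiner centre.*

*(d) $\mathcal{M}$ is equivariant under invertible affine maps if and only if it is the centre of mass.*

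*Proof.* By Theorem 1 or Theorem 2, $\mathcal{M}=\mathcal{M}_\alpha$ for a profile $\alpha$. Since $\alpha_r=\alpha_{n+1-r}$, the index $t$ of Lemma 9 is at most $\lceil n/2\rceil$. Equality holds exactly when $\alpha$ is supported on the middle rank or ranks. There is only one such profile, and it gives $\mathcal{M}_{\mathrm P}$. This proves (a), and (b) follows from (8).

For (c), the sum in (8) depends only on $x_1$ and $x_n$ exactly when $\alpha_1=\alpha_n=1/2$ and all other entries vanish. In that case $\mathcal{M}_\alpha=\mathcal{M}^{(1)}$, which depends only on the convex hull.

For (d), continuity extends the equivariance to all linear maps. For $x\in\mathbb{R}^n$, let $\ell(x)=\sum_r\alpha_rx_{(r)}$, where $x_{(r)}$ is the $r$th smallest entry. Take the points $(x_i,y_i,0,\dots,0)$, and map them to the first axis by the first coordinate, by the second coordinate, and by their sum. Equation (8) gives $\ell(x+y)=\ell(x)+\ell(y)$.

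On a vector with $m$ ones and $n-m$ zeros, this yields $\alpha_n+\dots+\alpha_{n-m+1}=m\alpha_n$. Hence every $\alpha_r$ equals $1/n$. Since $\sum_rw_i^{(r)}=1$, the estimator is the centre of mass. The converse is clear. $\square$

Table 1 summarizes the three cases.

**Table 1:** Three estimators with symmetric continuous angular weights.

| | Centre of mass | Steiner centre | Projection median |
|---|---|---|---|
| profile | uniform | extreme ranks | middle rank(s) |
| weight at an angle $\theta$, for $n=3$ | $1/3$ | $(\pi-\theta)/(2\pi)$ | $\theta/\pi$ |
| breakdown point | $1/n$ | $1/n$ | $\lceil n/2\rceil/n$ |
| singled out by | affine equivariance | dependence on the hull only | maximum breakdown point |

### 4.2 Necessity of the Hypotheses

**Dependence on angles.** For $n=3$, consider the incentre, in which each vertex is weighted by the length of the opposite side divided by the perimeter. When all three points coincide, take their common position.

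The incentre is equivariant under similarities and consistent across dimensions. It is stable, because its weights have Lipschitz constant locally of order one over the perimeter, and all three points lie within the perimeter of each other. On a line it returns the middle point. Yet its barycentric coordinates are not $\theta_i/\pi$, so it is not the projection median. The other hypotheses of Theorem 2 therefore do not suffice, even together with the condition in Corollary 10(b).

The weights of the incentre are proportional to $\sin\theta_i$. This example thus also shows that angular weights must sum to one as they stand. Dividing by their total admits further estimators.

**Continuity.** Theorem 1 fails without continuity, even if null sets are ignored. Let $d=3$ and $n=5$. Call a non-degenerate triangle $T$ *exposed* if the other two points lie strictly on the same side of its plane. Each vertex of $T$ can decide this from its angles. Let $\theta_i(T)$ be the angle of $T$ at $p_i$. For $\eta\neq0$, put
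$$w_i=\frac15+\eta\sum_{T\ni p_i,\ T\text{ exposed}}\Big(\theta_i(T)-\frac\pi3\Big).$$
This is a symmetric angular weighting, and it is non-negative for small $|\eta|$.

Let $p_1,\dots,p_4$ pass through the position of a convex quadrilateral, with $p_5$ off its plane. The exposed triangles among these four points switch from one triangulation of the quadrilateral to the other. The sum of their angles at $p_1$ varies continuously, but the number of them incident to $p_1$ changes by one. Hence $w_1$ jumps by $|\eta|\pi/3$ between two open sets of configurations, and no change on a null set makes it continuous.

## 5 Discussion and Directions for Additional Research

Durocher et al. [5] showed that every projected order statistic is a weighted average. Theorem 1 is a converse: linear combinations of these statistics exhaust the weighted averages with symmetric continuous angular weights. Within this class, choosing an estimator in $\mathbb{R}^d$ amounts to choosing a univariate linear combination of order statistics, and maximum robustness leaves only the projection median.

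Two questions remain open. First, Theorem 1 holds in every dimension $d\ge2$ but assumes continuous weights, while Theorem 2 assumes no regularity of the weights but needs $d\ge n-1$ or consistency across dimensions. We do not know whether, for fixed $d<n-1$, a stable estimator given by arbitrary angular weights must equal some $\mathcal{M}_\alpha$. Second, one could allow each weight to depend on the view itself, without invariance under orthogonal maps. Non-uniform distributions of $U$ then give further examples, as in [2]. The collapse relations (P) and (T) remain valid for continuous weights, but the proof of Lemma 6 does not, and we do not know all the solutions.
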